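\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,a4wide}
\newtheorem{theom}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{rmq}{Remark}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\NN}{{\mathbb N}}
\newcommand{\SSS}{{\mathbb S}}
\newcommand{\LL}{{\mathcal L}}

\begin{document}

\title{A short proof of local weak stabilization\\
for an ensemble of half-spin systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beauchard, Pereira da Silva and Rouchon designed a time-periodic feedback for a
continuum of Bloch equations whose Larmor frequencies fill a bounded interval.
They showed that, in the frame where the system has no drift, every trajectory
starting $H^1$-close to the south pole converges to it weakly in $H^1$, hence
uniformly. We give a short self-contained proof of this theorem, for the same
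feedback and all positive periods and gains. It rests on two observations.
First, the speed of the state is bounded by the control, which is square
integrable. This removes the need for continuous dependence on initial data.
Second, in the closed southern hemisphere the invariant set is determined by
the sign of a single integrand. This removes the perturbation estimates. The
proof gives an explicit radius of attraction, and it also applies to every
$H^1$ trajectory that eventually stays in this hemisphere.
\end{abstract}

\section{Introduction}

\subsection{Weak stabilization of systems with continuous spectra}

A family of Bloch equations, indexed by the Larmor frequency and driven by a
common control, is one of the simplest bilinear systems with continuous
spectrum. Its controllability is studied in \cite{LK,BCR}. In \cite{BPR},
Beauchard, Pereira da Silva and Rouchon combine a train of impulses with a
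Lyapunov feedback, and obtain local stabilization of the south pole for the
weak $H^1$ topology. Their sequel \cite{BPR2} treats target profiles that avoid
the equator. The impulses are replaced by smooth bounded controls in
\cite{MPR}, and finite or countable ensembles are considered in \cite{CG}.

The proofs in \cite{BPR,BPR2} adapt the LaSalle invariance principle, in the
tradition of Ball and Slemrod \cite{BS}.\footnote{Our descriptions and
statement numbers refer to the arXiv texts of \cite{BPR} (July 2010) and
\cite{BPR2}.} They have three parts.
\begin{itemize}
\item The invariant set is determined near the target, by estimates in which
smallness in $H^1$ absorbs the nonlinear terms.
\item The closed-loop flow is shown to be continuous for a topology weaker than
that of the $H^1$ norm. The argument of \cite{BPR} takes place in $H^{1/2}$ and
uses interpolation, duality and Gronwall's lemma. That of \cite{BPR2} uses the
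weak $H^1$ topology.
\item The control is shown to tend to zero, by Barbalat's lemma or by almost
everywhere convergence. The continuity of the flow then transfers this property
to the solution issued from a limit point.
\end{itemize}
In the proof below, the estimates of the first part are replaced by the
identity \eqref{sign}. The second part disappears, since only one solution is
ever considered. The third part reduces to the bound \eqref{freeze} and Fatou's
lemma.

Several ingredients come from earlier work. The Lyapunov function, its
dissipation, the power series argument and the test function $\overline Z$ are
those of \cite{BPR}. The Lyapunov function is written as a squared distance in
\cite{BPR2}. The $L^2$ tail of the control already replaces Barbalat's lemma in
\cite{BN,BPR2}. Comparing the closed-loop motion with the free motion on a time
window is a known device: Ouzahra \cite[Theorem 3.3]{O} uses it to give a
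direct proof of the Ball--Slemrod theorem, for autonomous systems with a
compact control operator. Finally, the sign in \eqref{sign} is an instance of
the convexity argument showing that a harmonic map from a closed connected
manifold into an open hemisphere is constant \cite{G}. Our contribution is to
observe that \eqref{sign} and \eqref{freeze} are enough for the Bloch ensemble.
No result of these papers is used in the proof.

\subsection{The model and the functional setting}

Let $I=(\omega_*,\omega^*)$ be a bounded interval of length $|I|>0$, and let
$(e_1,e_2,e_3)$ be the canonical basis of $\RR^3$. The magnetization
$m(t,\omega)\in\SSS^2$ of the spin with frequency $\omega\in I$ satisfies
\begin{equation}\label{bloch}
\dot m=\big(\tilde u(t)e_1+\tilde v(t)e_2+\omega e_3\big)\times m,
\end{equation}
where the real controls $\tilde u,\tilde v$ are the same for all $\omega$. A
dot denotes $\partial/\partial t$ and a prime denotes
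$\partial/\partial\omega$.

We work in $H^1=H^1(I)$, with $\|f\|_{H^1}^2=\int_I(|f'|^2+|f|^2)\,d\omega$,
and use three textbook facts.
\begin{itemize}
\item[(a)] One has
$\|f\|_\infty^2\le |I|^{-1}\int_I|f|^2+2\int_I|f||f'|
\le(1+|I|^{-1})\|f\|_{H^1}^2$.
In particular, multiplication is continuous on $H^1$.
\item[(b)] A bounded sequence of $H^1$ has a uniformly convergent subsequence.
If a bounded sequence of $H^1$ converges uniformly, then its limit is in $H^1$
and it also converges weakly in $H^1$.
\item[(c)] Polynomials are dense in $H^1$ (approximate $f'$ in $L^2$ and
integrate).
\end{itemize}

\subsection{Outline}

Section~\ref{lyap:sec} recalls the feedback and computes the dissipation.
Section~\ref{main:sec} proves Theorem~\ref{main}, which is
\cite[Theorem 1]{BPR} with an explicit radius, and then discusses the role of
the hemisphere. Section~\ref{concl:sec} concludes. The existence of solutions
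is checked in Appendix~\ref{app}.

\section{Lyapunov feedback in $H^1$}\label{lyap:sec}

\subsection{The impulse train and the closed-loop system}

Fix $T,G,K_p>0$. Set $\varsigma(t)=(-1)^{\lfloor t/T\rfloor}$ and
$\sigma(t)=\int_0^t\varsigma$. The function $\sigma$ is continuous and
$2T$-periodic, and
\begin{equation}\label{sigma}
\sigma(2nT+s)=s\qquad\text{for } n\in\NN,\ s\in[0,T].
\end{equation}
The controls of \cite{BPR} are $\tilde u=u+\pi\sum_{k\ge1}\delta_{kT}$ and
$\tilde v=\varsigma v$, where each Dirac mass acts as a half turn about $e_1$.
In the variables
\[
Z=(m_1+i\varsigma m_2)e^{-i\sigma\omega},\qquad z=\varsigma m_3,\qquad
\Omega=v-iu,
\]
equation \eqref{bloch} becomes the driftless system
\begin{equation}\label{sys}
\dot Z=az,\qquad \dot z=-\Re(a\overline Z),\qquad\text{where }
a(t,\omega)=\Omega(t)e^{-i\sigma(t)\omega}.
\end{equation}
As in \cite{BPR}, the theorem concerns the state
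$M=(Z,z)\in\CC\times\RR=\RR^3$ of this system, closed by the feedback
\begin{equation}\label{fb}
\Omega(t)=K_p\int_I\big\{i\sigma(t)(Zz'-Z'z)+GZ\big\}
e^{i\sigma(t)\omega}\,d\omega .
\end{equation}
To each $M=(Z,z)\in H^1(I,\RR^3)$ we attach the linear form
\begin{equation}\label{ell}
\ell_M(\varphi)=\int_I\big\{(Zz'-Z'z)\varphi'+GZ\varphi\big\}\,d\omega .
\end{equation}
It is continuous on $H^1(I,\CC)$, because $Zz'-Z'z\in L^2$ by (a). The feedback
then reads
\[
\Omega(t)=K_p\,\ell_{M(t)}\big(e^{i\sigma(t)\omega}\big).
\]

\subsection{The Lyapunov function}

Set
\[
\LL(M)=\frac12\int_I\big\{|M'|^2+G|M+e_3|^2\big\}\,d\omega .
\]
Consider a solution of \eqref{sys}--\eqref{fb} that is $C^1$ in time with
values in $H^1$. Equation \eqref{sys} holds in $H^1$, so it may be
differentiated in $\omega$. We find $M\cdot\dot M=0$ and
\begin{align*}
(M+e_3)\cdot\dot M&=\dot z=-\Re(Z\overline a),\\
M'\cdot\dot M'&=\Re\big[\overline{Z'}(a'z+az')-z'(a'\overline Z+a\overline{Z'})\big]
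=-\Re\big[(Zz'-Z'z)\overline{a'}\big].
\end{align*}
Since $\overline a=\overline\Omega\,e^{i\sigma\omega}$, integration over $I$
gives
\begin{equation}\label{diss}
\frac{d}{dt}\LL(M(t))=-\Re\,\ell_{M(t)}(\overline a)
=-\frac{1}{K_p}|\Omega(t)|^2 .
\end{equation}
This identity and the Cauchy--Lipschitz theorem yield the next statement,
proved in Appendix~\ref{app}.

\begin{prp}\label{exist}
For each $M^0\in H^1(I,\SSS^2)$, system \eqref{sys}--\eqref{fb} has exactly one
solution $M\in C^1([0,\infty),H^1(I,\RR^3))$ with $M(0)=M^0$. It takes its
values in $\SSS^2$ and is bounded in $H^1$, and $\Omega\in L^2(0,\infty)$.
\end{prp}

\section{Main Result}\label{main:sec}

\subsection{Local stabilization}

\begin{theom}\label{main}
Let $T,G,K_p>0$, and let $M=(Z,z)$ be the solution of \eqref{sys}--\eqref{fb}
issued from $M^0\in H^1(I,\SSS^2)$. If
\begin{equation}\label{small}
\|M^0+e_3\|_{H^1}\le\delta':=
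\left(\frac{2\min(G,G^{-1})}{1+|I|^{-1}}\right)^{1/2},
\end{equation}
then $M(t)\to-e_3$ as $t\to+\infty$, weakly in $H^1$ and uniformly on $I$. The
same conclusion holds without \eqref{small} if $z(t,\cdot)\le0$ on $I$ for all
large $t$.
\end{theom}

We first show that $-e_3$ is the only profile of the closed southern hemisphere
at which the feedback vanishes identically.

\begin{prp}\label{inv}
Let $N=(Z,z)\in H^1(I,\SSS^2)$ satisfy $z\le0$ on $I$. If
$\ell_N(e^{is\omega})=0$ for almost every $s\in[0,T]$, then $N=-e_3$.
\end{prp}

\noindent\textbf{Proof:}
The exponential series converges in $H^1$, so
\[
\ell_N(e^{is\omega})=\sum_{k\ge0}\frac{(is)^k}{k!}\,\ell_N(\omega^k)
\]
is an entire function of $s$. It vanishes on $[0,T]$, hence
$\ell_N(\omega^k)=0$ for all $k$, and $\ell_N=0$ by (c). Differentiating
$|Z|^2+z^2=1$ gives $\Re(Z\overline{Z'})=-zz'$. Therefore
\begin{equation}\label{sign}
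0=\Re\,\ell_N(\overline Z)
=\int_I\Big\{(-z)\big((z')^2+|Z'|^2\big)+G|Z|^2\Big\}\,d\omega .
\end{equation}
Both terms of the integrand are nonnegative. Thus $Z=0$, and then $z=-1$.
\hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{main}:}

\smallskip
\noindent\textbf{First step: condition \eqref{small} implies $z\le0$ at all
times.}
The quantity $2\LL(M)$ lies between $\min(1,G)$ and $\max(1,G)$ times
$\|M+e_3\|_{H^1}^2$, and it is nonincreasing by \eqref{diss}. Together with
(a), this gives
\[
2+2z(t,\omega)=|M(t,\omega)+e_3|^2
\le(1+|I|^{-1})\max(G,G^{-1})\,\|M^0+e_3\|_{H^1}^2\le2 .
\]
From now on we only assume that $z(t,\cdot)\le0$ for large $t$.

\medskip
\noindent\textbf{Second step: the displacement over one period tends to zero.}
Since $\Omega\in L^2(0,\infty)$, the Cauchy--Schwarz inequality shows that
\[
\varepsilon_n:=\int_0^{2T}|\Omega(2nT+s)|\,ds\longrightarrow0 .
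\]
By \eqref{sys}, $|\dot M|^2\le|a|^2(z^2+|Z|^2)=|\Omega|^2$. Hence
\begin{equation}\label{freeze}
\|M(2nT+s)-M(2nT)\|_\infty\le\varepsilon_n\qquad\text{for } s\in[0,2T].
\end{equation}

\medskip
\noindent\textbf{Third step: identification of the limit.}
The trajectory is bounded in $H^1$, so by (b) the sequence $M(2nT)$ is
relatively compact for the uniform norm. Let $N$ be its limit along some
subsequence. Then $N\in H^1(I,\SSS^2)$, and its third component is nonpositive.

Fix $s\in[0,T]$. Along this subsequence, $M(2nT+s)\to N$ uniformly by
\eqref{freeze}, hence weakly in $H^1$ by (b). In each of the products $Zz'$ and
$Z'z$ in \eqref{ell}, one factor then converges uniformly and the other weakly
in $L^2$. Using \eqref{sigma}, we obtain
\[
\Omega(2nT+s)=K_p\,\ell_{M(2nT+s)}(e^{is\omega})
\longrightarrow K_p\,\ell_N(e^{is\omega}).
\]
By Fatou's lemma,
\[
K_p\int_0^T|\ell_N(e^{is\omega})|\,ds\le\lim_{n\to\infty}\varepsilon_n=0,
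\]
and Proposition~\ref{inv} gives $N=-e_3$.

Consequently the whole sequence $M(2nT)$ converges uniformly to $-e_3$. By
\eqref{freeze}, so does $M(t)$ as $t\to+\infty$. By (b), the convergence also
holds weakly in $H^1$. \hfill$\Box$

\begin{rmq}
The passage to the limit requires no Lipschitz bound on the feedback. This
avoids a difficulty in the July 2010 text of \cite{BPR}, where such a bound is
asserted for the $H^{1/2}$ norm. At a time when $\sigma(t)=s\ne0$, the
linearization of $\Omega/K_p$ at $-e_3$ is
\[
Z\mapsto is\big[Ze^{is\omega}\big]_{\omega_*}^{\omega^*}
+(s^2+G)\int_I Ze^{is\omega}\,d\omega ,
\]
and the boundary term is not controlled by $\|Z\|_{H^{1/2}}$. The weak $H^1$
argument of \cite{BPR2} does not use that bound.
\end{rmq}

\subsection{Obstructions beyond the hemisphere}

This subsection plays no part in the proof. Some restriction on the trajectory
is needed in Theorem~\ref{main}, since $M\equiv e_3$ is a stationary solution.
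The condition that $z(t,\cdot)\le0$ for large $t$ obviously follows from
uniform convergence to $-e_3$. It therefore characterizes the $H^1$
trajectories attracted by the south pole. We do not claim that $z(0,\cdot)\le0$
alone is sufficient.

The sign condition in Proposition~\ref{inv} is sharp. For $G=1$ and any
$\eta>0$, the construction of \cite[Appendix B]{BPR} provides profiles $N$ with
$\ell_N=0$ and $0\le z\le\eta$. Thus the hypothesis $z\le0$ cannot be relaxed
to $z\le\eta$.

\section{Conclusion}\label{concl:sec}

The local weak stabilization theorem of \cite{BPR} follows from the dissipation
\eqref{diss}, the identity \eqref{sign} and the bound \eqref{freeze}, together
with one extraction of a subsequence. Smallness of the initial profile serves
only to keep the spins in the closed southern hemisphere. The argument gives
neither strong convergence in $H^1$ nor a convergence rate, two questions
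raised in \cite{BPR}.

\appendix

\section{Proof of Proposition~\ref{exist}}\label{app}

Write \eqref{sys}--\eqref{fb} as $\dot M=F(t,M)$ in $H^1(I,\RR^3)$. By (a), $F$
is a sum of bounded real-multilinear expressions in $M$ and in the functions
$e^{\pm i\sigma(t)\omega}$, which are continuous and periodic in $t$ with
values in $H^1$. Hence $F$ is continuous, and on each ball of $H^1$ it is
bounded and Lipschitz in $M$, uniformly in $t$. The Cauchy--Lipschitz theorem
in Banach spaces gives a unique maximal $C^1$ solution, which is global if it
is bounded.

By \eqref{diss}, this solution satisfies
\[
\LL(M(t))+\frac1{K_p}\int_0^t|\Omega(\tau)|^2\,d\tau=\LL(M^0).
\]
It is therefore bounded in $H^1$ and global, and $\Omega\in L^2(0,\infty)$.
Finally, $M\cdot\dot M=0$ gives $|M(t,\omega)|=|M^0(\omega)|=1$.
\hfill$\Box$

\end{document}
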